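# Linear programs that are greedy for all capacities and all prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all pairs $(A,c)$, with $A$ a nonnegative real matrix, for which the greedy algorithm maximizes $(c+yA)z$ subject to $Az\le a$, $\sum z_p=v$, $z\ge0$, for every $a\ge0$, every real price vector $y$ and every feasible $v$. Up to row scaling and redundant columns, they are exactly the pairs built from supermodular functions by substitution and parallel composition. They can be recognized in polynomial time for rational data. They are also exactly the programs into whose rows arbitrary parametrically greedy programs can be substituted, with profits added, without losing greediness. We allow fixed side constraints as well when $A$ is a $(0,1)$-matrix with incomparable columns. The possible vectors $Az$ then come from series compositions and polymatroids.

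*Key words:* Greedy algorithm, linear programming, series parallel graphs, supermodular functions, polymatroids, Monge arrays, decomposition.

## 1. Introduction

Greedy algorithms solve linear programs over polymatroids [5]. They solve programs with a supermodular objective on a lattice of sets, among them transportation problems with a Monge array [10, 15, 16]. They also solve flow problems on series parallel graphs [2]. The search for what such successes have in common is the subject of [11].

Bein, Brucker and Hoffman [1] showed that series and parallel composition preserve a strong form of greediness for arbitrary packing programs. They closed by asking for an algebraic description of the programs with this property.

We ask which other compositions preserve it. This leads to their closing question, posed for all capacities and all prices at once. We find that series composition is a special case of a composition over a lattice of sets. In the absence of side constraints, this operation and parallel composition generate everything.

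The results are stated below and proved in Section 2. Section 3 relates them to earlier work, and Section 4 records their limits.

All constraint matrices are nonnegative and real, and zero columns are allowed. Consider

$$\max\Big\{\sum_p c_pz_p:\ \sum_p z_pA_p\le a,\ \ \mathbf 1z=v,\ \ z\ge0\Big\},\tag{1.1}$$

where $a\ge0$. We call $c_p$ the *profit* of column $p$ and $\mathbf 1z=\sum_p z_p$ the *volume* of $z$. The greedy algorithm lists the columns by nonincreasing profit. Starting from $0$, it raises each variable in turn as far as the inequalities allow, and stops when the volume is $v$.

As in [1], the program is *strongly constrained parametrically greedy* (s.c.p.g.) if this gives an optimal solution for every feasible $v$. Adding a constant to all profits does not affect the property, so we admit profits of either sign.

A *scheme* is a triple $(A,c,P)$. Here $A$ has a nonempty row set $E$ and no zero row, and $P=\{z\ge0:Bz\le b\}$ with $b>0$. The scheme is *free* if $P$ is the nonnegative orthant. We call $Az$ the *load* of $z$. For capacities $a\ge0$ and prices $y\in\mathbb R^E$, the scheme defines the program

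$$\text{I:}\qquad \max\Big\{\sum_p (c_p+yA_p)z_p:\ Az\le a,\ \ z\in P,\ \ \mathbf 1z=v\Big\}.\tag{1.2}$$

A scheme also acts on programs. Suppose that each row $e$ is given a program $(e)$ of the form (1.1), with data $A^e,a^e$ and $c^e_1\ge c^e_2\ge\cdots$, which is s.c.p.g. in this column order. The *composite* has a variable $z_{pj}\ge0$ for each column $p$ and each choice $j=(j_e:A_{ep}>0)$ of one column from every program that $p$ uses:

$$\begin{aligned}
\text{II:}\qquad\max\ \ &\sum_{p,j}\Big(c_p+\sum_{e:A_{ep}>0}A_{ep}c^e_{j_e}\Big)z_{pj}\\
\text{s.t.}\ \ &\sum_{p,j:\,A_{ep}>0}z_{pj}A_{ep}A^e_{j_e}\le a^e\qquad(e\in E),\\
&\Big(\sum_jz_{pj}\Big)_p\in P,\qquad \sum_{p,j}z_{pj}=v .
\end{aligned}\tag{1.3}$$

Ties in II may be broken in any way that puts $(p,j)$ before $(p,j')$ whenever $j\le j'$ and $j\ne j'$. The compositions of [1], with profits combined by addition, arise from free schemes in which $c=0$ and $A$ is the edge-path matrix of a series parallel graph.

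We consider three properties of a scheme:

* **(G1)** For all $a\ge0$ and $y\in\mathbb R^E$, program I has optimal solutions $z(v)$ that are componentwise nondecreasing in $v$.
* **(G2)** For all $a\ge0$ and $y\in\mathbb R^E$, program I is s.c.p.g., however ties are broken.
* **(G3)** For all s.c.p.g. programs $(e)$, program II is s.c.p.g.

Taking programs $(e)$ with a single variable shows that (G3) implies (G2), and (G2) clearly implies (G1). Property (G1) is necessary for any method that passes through optimal solutions of all volumes without lowering a variable.

The *trivial scheme* is the free scheme with $A=(1)$ and $c=0$. Let $S_i=(A^i,c^i,P_i)$, $i=1,\dots,k$, be schemes on disjoint row sets. We combine them in two ways.

*Lattice composition.* Let $\mathcal R$ be a family of sets with union $\{1,\dots,k\}$, closed under union and intersection. Let $g:\mathcal R\to\mathbb R$ be supermodular:

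$$g(I\cup J)+g(I\cap J)\ge g(I)+g(J).$$

A column of the new scheme is a set $I\in\mathcal R$ together with a column $p_i$ of $S_i$ for each $i\in I$. Its entries are those of the chosen columns, and zero elsewhere. Its profit is $g(I)+\sum_{i\in I}c^i_{p_i}$. The *marginal* $z^i$ of $z\ge0$ assigns to each column of $S_i$ the sum of the variables that use it. We put $z\in P$ if $z^i\in P_i$ for all $i$. When $\mathcal R$ has one member, this is *series composition*.

*Polymatroid composition.* Write $\chi_i$ for a unit vector. By a *polymatroid* we mean a possibly unbounded set $R=\{\lambda\ge0:B\lambda\le b\}\subseteq\mathbb R^k$, with $b>0$, that has the following property. Whenever $\lambda,\lambda'\in R$ and $\mathbf 1\lambda<\mathbf 1\lambda'$, some $i$ satisfies $\lambda_i<\lambda_i'$ and $\lambda+\varepsilon\chi_i\in R$ for some $\varepsilon>0$. The new scheme has the columns of all the $S_i$, and

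$$P=\{(z^1,\dots,z^k):\ z^i\in P_i,\ \ (\mathbf 1z^1,\dots,\mathbf 1z^k)\in R\}.$$

When $R$ is the whole orthant, this is *parallel composition*.

**Theorem 1.1.** *Every scheme built from trivial schemes by lattice and polymatroid compositions satisfies* (G3).

For the converse, call a column $p$ of a free scheme *redundant* if $A_p$ is a convex combination of other columns and the same combination of their profits is at least $c_p$. Two free schemes are *equivalent* if they agree after redundant columns are deleted one at a time and rows are multiplied by positive numbers.

We identify subsets of $E$ with $(0,1)$-vectors. A function $c$ on a family $\mathcal F$ of subsets of $E$ satisfies the *exchange condition* if the following holds. For all $q,r\in\mathcal F$ and every inclusion-maximal set $p$ among the sets $s\cap(q\cup r)$ with $s\in\mathcal F$,

$$p\in\mathcal F,\qquad q+r-p\in\mathcal F,\qquad c(p)+c(q+r-p)\ge c(q)+c(r).\tag{1.4}$$

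Our main result is the following.

**Theorem 1.2.** *For a free scheme, each of* (G1), (G2), (G3) *is equivalent to each of these statements:*

(a) *The scheme is equivalent to one whose columns are distinct $(0,1)$-vectors and whose profits satisfy the exchange condition.*

(b) *The scheme is equivalent to one built from trivial schemes by lattice and parallel compositions.*

*For rational $A$ and $c$, these properties can be tested in polynomial time.*

Side constraints bring in the polymatroids.

**Theorem 1.3.** *Let $(A,c,P)$ be a scheme in which $A$ is a $(0,1)$-matrix and no column is componentwise at most another. If it satisfies* (G1), *then there is a scheme $(A,c,\hat P)$, built from trivial schemes by series and polymatroid compositions, with $P\subseteq\hat P$ and $AP=A\hat P$.*

*If moreover membership of $z\ge0$ in $P$ depends only on $Az$, then $P=\hat P$. For such schemes, each of* (G1), (G2), (G3) *is therefore equivalent to being built in this way.*

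## 2. Proof of theorems

We say that a scheme has the *augmentation property* if, for all $z,z'\in P$ with $\mathbf 1z<\mathbf 1z'$, there are $z''\in P$ and a column $p$ such that

$$Az''=Az',\qquad \mathbf 1z''=\mathbf 1z',\qquad cz''\ge cz',\tag{2.1}$$

$$z''_p>0,\qquad (Az')_e>(Az)_e\ \text{ whenever }A_{ep}>0,\tag{2.2}$$

$$z+\varepsilon\chi_p\in P\ \text{ for some }\varepsilon>0.\tag{2.3}$$

Theorem 1.1 follows from the next two lemmas.

**Lemma 2.1.** *The augmentation property implies* (G3).

**Proof.** Let $f_e(x)$ be the optimal value of $(e)$ at volume $x$, with $f_e(x)=-\infty$ if $x$ is infeasible. Put

$$\psi(z)=cz+\sum_ef_e((Az)_e),\qquad \Psi(v)=\max\{\psi(z):z\in P,\ \mathbf 1z=v\}.$$

The functions $f_e$ and $\Psi$ are concave and piecewise linear on their domains, and $\Psi(v)$ is an upper bound for II.

Run the greedy algorithm on II. Call a column *available* if its variable can still be raised, ignoring the volume constraint. A column that becomes unavailable stays so. Thus the algorithm always raises an available column of largest profit.

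When it raises $(p,j)$, each $j_e$ is the first available column of $(e)$. Otherwise lowering $j_e$ would give an earlier available column of II. So every program $(e)$ is being filled by its own greedy algorithm. Consequently the current objective value is $\psi(z)$, where $z_p=\sum_jz_{pj}$.

Suppose that $\psi(z)=\Psi(v)$ at the current volume $v$, as is true at the start. Suppose also that $v$ is not the right end of the domain of $\Psi$. Choose $w>v$ such that $\Psi$ is linear on $[v,w]$, with slope $\sigma$, and let $z'$ attain $\Psi(w)$. Take $z''$ and $p$ as in (2.1)–(2.3). Then $z''$ also attains $\Psi(w)$.

For small $\varepsilon>0$, both $z+\varepsilon\chi_p$ and $z''-\varepsilon\chi_p$ lie in $P$. By (2.2) and the concavity of the $f_e$,

$$\psi(z+\varepsilon\chi_p)+\psi(z''-\varepsilon\chi_p)\ge\Psi(v)+\Psi(w).$$

The second term is at most $\Psi(w)-\varepsilon\sigma$. Hence $\psi(z+\varepsilon\chi_p)\ge\Psi(v)+\varepsilon\sigma$.

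It follows that $p$, combined with the first available columns of the programs it uses, is an available column of II with profit at least $\sigma$. The column chosen by the algorithm therefore has profit at least $\sigma$. Raising it by $\theta$ gives value at least $\Psi(v)+\theta\sigma\ge\Psi(v+\theta)$. So the solution stays optimal throughout the step. Induction on the steps completes the proof. □

**Lemma 2.2.** *Trivial schemes have the augmentation property, and both compositions preserve it.*

**Proof.** The first assertion is clear. In a composition, let $z,z'\in P$ have volumes $v<w$, and put $\lambda_i=\mathbf 1z^i$ and $\lambda'_i=\mathbf 1z'^i$.

For a polymatroid composition, choose $i$ with $\lambda_i<\lambda_i'$ and $\lambda+\varepsilon\chi_i\in R$. Apply the augmentation property of $S_i$, and leave the other parts of $z'$ unchanged.

For a lattice composition, $z'$ induces weights $\mu_J\ge0$ on $\mathcal R$ with

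$$\sum_J\mu_J=w,\qquad \sum_{J\ni i}\mu_J=\lambda_i'.$$

We uncross them in the usual way [15]. Among all nonnegative weights with these sums and with no smaller value of $\sum\mu_Jg(J)$, take $\mu$ maximizing $\sum\mu_J|J|^2$. Its support is a chain, since weight on two incomparable sets could be moved to their union and intersection.

Let $I$ be the smallest set of the chain, possibly empty. For $i\in I$ we have $\lambda_i'=w>v\ge\lambda_i$. The augmentation property of $S_i$ therefore supplies $z''^i$ and a column $p_i$. For $i\notin I$ put $z''^i=z'^i$. Define

$$z''_{J,(q_i)}=\mu_J\prod_{i\in J}\frac{z''^i_{q_i}}{\lambda_i'}$$

for $J$ in the chain, and set the other variables to zero. The marginals of $z''$ are the $z''^i$. Thus $z''\in P$, and (2.1)–(2.3) hold with $p=(I,(p_i))$. □

We turn to necessity.

**Lemma 2.3.** *A free scheme with* (G1) *satisfies statement* (a) *of Theorem 1.2.*

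**Proof.** Replacing a redundant column by its convex combination maps nondecreasing optimal solutions to nondecreasing optimal solutions. So we may assume that no column is redundant. The points $(A_p,c_p)$ are then distinct and are the vertices of

$$\Pi=\operatorname{conv}\{(A_p,c_p)\}+\operatorname{cone}\{(0,-1)\}.$$

Let $q,r$ be the ends of a bounded edge of $\Pi$. There are $t\in\mathbb R^E$ and $\mu\in\mathbb R$ such that $c_p+tA_p\le\mu$ for all $p$, with equality exactly for $q$ and $r$.

Suppose that $0<A_{eq}<A_{er}$ for some $e$. Take $y=t+\chi_e$ and $a_e=A_{er}$, and make the other capacities large. The objective of I is at most $\mu v+a_e$. Equality holds exactly when $z$ is supported on $\{q,r\}$ and row $e$ is tight. So the unique optimum is $\chi_r$ at $v=1$, and it is $v\chi_q$ at $v=A_{er}/A_{eq}>1$. This contradicts (G1).

The unbounded edges of $\Pi$ have direction $(0,-1)$. Hence no edge increases coordinate $e$ at a vertex where that coordinate is positive, and such a vertex maximizes the coordinate over $\Pi$. Each row of $A$ therefore has a single nonzero value. After scaling, the columns form a family $\mathcal F$ of distinct sets.

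Now let $q,r,p$ be as in the exchange condition, and put $U=q\cup r$. Let $a$ equal $q+r$ on $U$ and $1$ elsewhere. Define

$$y^0_e=\begin{cases}|E|+1,&e\in p,\\ 1,&e\in U\setminus p,\\ -1,&e\notin U.\end{cases}$$

Take $y=My^0$, with $M$ so large that at volumes $1$ and $2$ every optimal solution maximizes $y^0Az$. This is possible because the two feasible sets are polytopes.

Every member of $\mathcal F$ that maximizes $y^0$ contains $p$. By the maximality of $p$, it meets $U$ exactly in $p$. Since $a\ge\mathbf 1$, the solution $z(1)$ uses only such members.

At volume $2$, the only load maximizing $y^0$ is $q+r$. Thus

$$Az(2)=q+r,\qquad cz(2)\ge c(q)+c(r).$$

Since $z(1)\le z(2)$, the members used by $z(1)$ lie in $U$. So $p\in\mathcal F$ and $z(1)=\chi_p$. Finally, $z(2)-z(1)$ expresses the integer vector $q+r-p$ as a convex combination of $(0,1)$-vectors from $\mathcal F$. All of these must equal $q+r-p$, and (1.4) follows. □

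**Lemma 2.4.** *Let $c$ satisfy the exchange condition on a family $\mathcal F$ with union $E\neq\emptyset$. Then some scheme built from trivial schemes by lattice and parallel compositions has $\mathcal F$ as its set of column vectors, and has $c(q)$ as the largest profit of a column equal to $q$.*

*If no member of $\mathcal F$ contains another, then series and parallel compositions suffice, and no column is repeated.*

**Proof.** We use induction on $|E|$. For $|E|=1$, apply a lattice composition with $k=1$ to the trivial scheme.

Let $|E|\ge2$. Form the graph $\Gamma$ on $E$ in which two elements are adjacent if some member of $\mathcal F$ contains both. We first verify the two conditions familiar from Gurvich's criterion for read-once functions [9].

*Every clique lies in a member.* Suppose that $K$ is a minimal clique for which this fails. It contains three distinct elements $e,f,h$. Choose members $q\supseteq K-e$ and $r\supseteq K-f$. Since $K-h$ also lies in a member, we can take $p\supseteq K-h$ in (1.4). As $p$ is a member, $h\notin p$. Then $q+r-p$ has the entry $2$ at $h$, a contradiction.

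Consequently the sets $p$ in the exchange condition are exactly the maximal cliques of $\Gamma[q\cup r]$.

*There is no induced path on four vertices.* If $e_1e_2e_3e_4$ were one, choose $q\supseteq\{e_1,e_2\}$, $r\supseteq\{e_3,e_4\}$ and $p\supseteq\{e_2,e_3\}$. The member $q+r-p$ would contain the nonadjacent elements $e_1,e_4$.

By Seinsche's theorem [17], a graph with at least two vertices and no such path is disconnected or has a disconnected complement.

If $\Gamma$ is disconnected, each member lies in one component. The members contained in a given component satisfy the exchange condition. Apply induction to each component and take the parallel composition.

Otherwise let $E_1,\dots,E_k$, with $k\ge2$, be the components of the complement of $\Gamma$. Elements of different $E_i$ are adjacent in $\Gamma$. Let $\mathcal F_i$ consist of the nonempty sets $q\cap E_i$ with $q\in\mathcal F$.

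*Claim. Let $s,s'\in\mathcal F_i$. For $\alpha\subseteq E\setminus E_i$, the set $s\cup\alpha$ is a member if and only if $s'\cup\alpha$ is. For these $\alpha$, the difference*

$$\Delta(\alpha)=c(s\cup\alpha)-c(s'\cup\alpha)$$

*is constant.*

This is trivial if $|E_i|=1$. Otherwise $\Gamma[E_i]$ is disconnected, again by Seinsche's theorem. We may assume that $s$ and $s'$ lie in different components of it, because two sets in the same component can be compared through a third.

Let $q=s\cup\alpha$ be a member. Choose a minimal $\beta\subseteq E\setminus E_i$ such that $r=s'\cup\beta$ is a member. Extend $\alpha$ to a maximal clique $\gamma$ of $\Gamma[\alpha\cup\beta]$. Both $s\cup\gamma$ and $s'\cup\gamma$ are maximal cliques of $\Gamma[q\cup r]$.

Using the first in (1.4) shows that $s'+(\alpha+\beta-\gamma)$ is a member. Since $\alpha+\beta-\gamma\le\beta$, minimality gives $\gamma=\alpha$. Using the second now shows that $s'\cup\alpha$ is a member. By symmetry, this proves the first assertion.

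Next fix a maximal clique $\alpha_0$ of $\Gamma[E\setminus E_i]$. The clique $s\cup\alpha_0$ lies in a member whose part outside $E_i$ is $\alpha_0$. By the first assertion, $s\cup\alpha_0$ and $s'\cup\alpha_0$ are members. Apply (1.4) with

$$q=s\cup\alpha_0,\qquad r=s'\cup\alpha,\qquad p=s'\cup\alpha_0.$$

It gives $\Delta(\alpha)\ge\Delta(\alpha_0)$. Interchanging $s$ and $s'$ gives the reverse inequality, and the claim is proved.

Fix $s_i\in\mathcal F_i$ for every $i$, and put

$$\mathcal R=\Big\{I:\bigcup_{i\in I}s_i\in\mathcal F\Big\},\qquad g(I)=c\Big(\bigcup_{i\in I}s_i\Big).$$

For $s\in\mathcal F_i$, let $c_i(s)$ be the constant $c(s\cup\alpha)-c(s_i\cup\alpha)$. Applying the claim to one part at a time, we see that the members of $\mathcal F$ are exactly the sets $\bigcup_{i\in I}q_i$ with $I\in\mathcal R$ and $q_i\in\mathcal F_i$, and that

$$c\Big(\bigcup_{i\in I}q_i\Big)=g(I)+\sum_{i\in I}c_i(q_i).\tag{2.4}$$

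The union of all the $s_i$ is a clique. So (1.4) shows that $\mathcal R$ is closed under union and intersection, and that $g$ is supermodular.

Before applying induction to $c_i$, we may have to adjoin the empty set to $\mathcal F_i$. Let $q,r\in\mathcal F_i$, and let $p$ be a maximal clique of $\Gamma[q\cup r]$. Take any $I\in\mathcal R$ containing $i$, and put $\alpha=\bigcup_{l\in I-i}s_l$. Apply (1.4) to $q\cup\alpha$, $r\cup\alpha$ and $p\cup\alpha$.

We find that $p\in\mathcal F_i$. If $q+r-p\ne0$, then (1.4) holds for $c_i$ by (2.4). If $q+r-p=0$, we obtain instead

$$I-i\in\mathcal R,\qquad g(I-i)\ge g(I)+c_i(q)+c_i(r)-c_i(p).$$

If this second case occurs at all, adjoin $\emptyset$ to $\mathcal F_i$. Let $c_i(\emptyset)$ be the largest value of $c_i(q)+c_i(r)-c_i(p)$ over its occurrences. Then

$$I-i\in\mathcal R\quad\text{and}\quad g(I-i)\ge g(I)+c_i(\emptyset)\qquad\text{whenever } i\in I\in\mathcal R.\tag{2.5}$$

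Now $c_i$ satisfies the exchange condition. Indeed, every clique of $\Gamma[E_i]$ lies in a member of $\mathcal F_i$, so the sets $p$ just considered are the required ones. Pairs involving $\emptyset$ impose nothing.

Apply induction to each $c_i$, and form the lattice composition with $\mathcal R$ and $g$. By (2.5), dropping an empty part from a column gives another column with the same entries and no smaller profit. The first assertion of the lemma now follows from (2.4).

Finally, suppose that no member contains another. Then $\emptyset\notin\mathcal F$, and $\mathcal R$ has only one member. By (2.5), no empty set is adjoined. The families passed to the induction again have incomparable members. This gives the second assertion. □

**Proof of Theorem 1.2.** Lemmas 2.3 and 2.4 give (G1) ⇒ (a) ⇒ (b).

For free schemes, the augmentation property is invariant under equivalence. Row scaling does not affect it, and (2.3) is automatic. Weight on a redundant column of $z'$ or $z''$ can be moved to the columns of its convex combination. This preserves load and volume and does not lower the profit. It uses only columns whose supports lie in that of the redundant one, so (2.2) is retained. Hence Lemmas 2.1 and 2.2 give (b) ⇒ (G3), which closes the cycle.

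To test (a), delete redundant columns by linear programming and check that each row has a single nonzero value. Then check (1.4) directly. With $n$ columns, this last step takes $O(n^4)$ operations on sets and numbers. □

**Proof of Theorem 1.3.** If the capacities are multiplied by a small positive number, the constraints of $P$ become inactive. Hence the free scheme with data $A,c$ also satisfies (G1). By Lemmas 2.3 and 2.4, $A$ is the edge-path matrix of a two-terminal series parallel graph $G$. Moreover, $cz$ is a linear combination of the amounts of flow through the parts of its decomposition.

The loads are thus flows in $G$, and both $cz$ and $\mathbf 1z$ are linear functions of the load. We absorb $c$ into the prices, and write $\operatorname{val}(x)$ for the value of a flow $x$. Put

$$X=AP,\qquad \hat P=\{z\ge0:Az\in X\}.$$

Clearly $P\subseteq\hat P$ and $A\hat P=X$. Also $P=\hat P$ if membership in $P$ depends only on the load. It remains to determine $\hat P$.

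*Step 1. If $x\in X$, then every flow $x'\le x$ lies in $X$.*

Let $p$ be a path on which $x$ is positive. Take $a=x$, and choose prices that make $p$ the unique most profitable path. For small $v$ we have $z(v)=v\chi_p$. At $v=\operatorname{val}(x)$ the only feasible load is $x$. By (G1), $x=Az$ for some $z\in P$ with $z_p>0$. So $x-\varepsilon A_p\in X$ for small $\varepsilon>0$.

Since $X$ is closed, we can continue subtracting $A_p$ as long as the flow stays nonnegative. Decomposing $x-x'$ into paths proves the step.

*Step 2. If $x,x'\in X$ and $\operatorname{val}(x)<\operatorname{val}(x')$, then some path $p$ satisfies $x'>x$ on all its edges and $x+\varepsilon A_p\in X$ for some $\varepsilon>0$.*

Let $a$ be the componentwise maximum of $x$ and $x'$, and let $K=\{u\in X:u\le a\}$. Suppose that $x$ is a maximal point of the polytope $K$ in the componentwise order. By linear programming duality, $x$ maximizes some linear function with strictly positive coefficients over $K$. All maximizers of this function are maximal points of $K$. Among them is a vertex $x^*$ with $\operatorname{val}(x^*)\le\operatorname{val}(x)$.

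Choose prices for which $x^*$ is the unique optimum over $K$. By (G1), $K$ contains a flow above $x^*$ of value $\operatorname{val}(x')$. This contradicts maximality.

So some $u\in K$ satisfies $u\ge x$ and $u\neq x$. Take a path in the flow $u-x$ and use Step 1.

*Step 3. The facets of $\hat P$.*

Arrange the decomposition tree of $G$ as follows. The root is a parallel node. The children of a parallel node are edges or series nodes, and there may be just one child. A series node has at least two children, all of which are parallel nodes.

By Step 1, $\hat P$ is closed downwards in the orthant, and it has full dimension. So a facet not given by $z_p\ge0$ has an inequality $\beta z\le\beta_0$ with $\beta\ge0$ and $\beta_0>0$. By the definition of $\hat P$, the number $\beta_p$ is a sum of edge weights along $p$. We show that, up to scaling, $\beta z$ is the total flow through some of the children of one parallel node.

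Let $z>0$ be in the relative interior of the facet. If $\mathbf 1\delta>0$ and $\beta\delta=0$, then $z+\varepsilon\delta\in\hat P$ for small $\varepsilon>0$. Applying Step 2 to the two loads, we conclude that

$$\text{some path $p$ with $\beta_p=0$ has $(A\delta)_e>0$ on all its edges.}\tag{2.6}$$

If $\beta_r>\beta_q>0$, take $\delta=\chi_q/\beta_q-\chi_r/\beta_r$. Then (2.6) forces $p=q$, a contradiction. So we may scale $\beta$ to be a $(0,1)$-vector.

Choose a lowest parallel node $N$ with the following two properties: $\beta$ vanishes on paths avoiding $N$, and on paths through $N$ it depends only on the part inside $N$. The root has these properties, so $N$ exists. We claim that $\beta$ is constant on the paths through each child of $N$.

Suppose that it varies on a child $M$. Then $M$ is a series node, with children $N_1,N_2,\dots$. Since $\beta$ is additive and takes only two values, on paths through $M$ it depends on just one child, say $N_1$. By the choice of $N$, some path $q$ with $\beta_q=1$ passes through $N$ and avoids $M$.

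Choose paths $p_0,p_1$ through $M$ that agree with $q$ outside $N$, differ from each other only in $N_1$, and have $\beta_{p_0}=0$ and $\beta_{p_1}=1$. Put

$$\delta=\chi_q+\chi_{p_0}-\chi_{p_1}.$$

Then $\mathbf 1\delta=1$ and $\beta\delta=0$. The vector $A\delta$ vanishes on $N_2$, so the path in (2.6) avoids $M$. It must therefore be $q$, a contradiction. This proves the step.

*Step 4. The polymatroids.*

For a parallel node $N$, let $R_N$ be the set of vectors of flow values through its children, as $x$ ranges over $X$. It is a polyhedron that contains a positive vector, and by Step 1 it is closed downwards. By Step 3, a flow belongs to $X$ if and only if its vector at every parallel node $N$ lies in $R_N$.

Let $\lambda,\lambda'\in R_N$ with $\mathbf 1\lambda<\mathbf 1\lambda'$. By Step 1, they are realized by $x,x'\in X$ that send all their flow through $N$. In each child of $N$, replace the restricted flow of smaller value by a scaled copy of the other, keeping its value. If the values are equal, replace either one. The inequalities found in Step 3 remain satisfied, so still $x,x'\in X$.

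Step 2 gives a path on which $x'>x$. It lies in the support of $x'$, and hence passes through a child $i$ of $N$. The two flows are proportional there, so $\lambda_i'>\lambda_i$. Also $\lambda+\varepsilon\chi_i\in R_N$. Thus $R_N$ is a polymatroid.

It follows that $(A,c,\hat P)$ is obtained by composing along the tree, with $R_N$ at each parallel node. The additive profits are restored by the constants of series compositions with $k=1$ at the edges. The final equivalence in the theorem follows from Theorem 1.1. □

## 3. Earlier results

We begin with flows. For a free scheme with incomparable $(0,1)$-columns, our results yield exactly the path formulations of series parallel flow problems. Their greediness is due to Bein, Brucker and Tamir [2], and the substitution of arbitrary s.c.p.g. programs for their edges is due to [1].

The closest earlier converse is by Hoffman and Tucker [14]. They used series parallel graphs to characterize the nonnegative matrices for which greedy packing, in any column order, maximizes the volume for all capacities. Their objective is the volume alone, whereas Theorem 1.2 classifies the matrix and the objective together.

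If $A$ is an identity matrix, Theorem 1.3 reduces to the classical characterization of polymatroids by the greedy algorithm, which goes back to Edmonds [5].

At the other extreme, suppose that $E\in\mathcal F$. Then $p=q\cup r$ in (1.4), and the exchange condition says that $c$ is supermodular on a lattice of sets. This is the setting of the dual greedy algorithm [5, 15, 16]. Thus one condition on triples of columns covers both supermodularity and series parallel structure.

The transportation problem of [10] also appears here. Represent cell $(i,j)$ by the set

$$\{r_1,\dots,r_i\}\cup\{s_1,\dots,s_j\}.$$

The Monge inequalities become supermodularity. Take the tail sums of the supplies and demands as capacities, and their common total as $v$. Large prices make every capacity tight at the optimum. The greedy algorithm is then the northwest corner rule, started from the last cell.

Much of the literature fixes the objective or the order of the columns. This includes the matrix characterizations in [6, 12, 13] and the lattice algorithms of [7]. Those classes contain programs that cease to be greedy when the rows are priced, and Theorem 1.2 does not replace them. Requiring greediness for all prices is what makes the decomposition possible.

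Finally, work on congestion games studies how equilibrium loads and costs respond to changes in the data. Sufficient conditions for monotonicity, based on matroids and on series parallel constructions, appear in [8, 4]. Chen, Wang and Yu [3] characterize the set systems immune to the strong Braess paradox. Those problems allow flow to be moved from one column to another as demand grows, which (G1) forbids.

## 4. Remarks

For the $(0,1)$-schemes of Theorem 1.2, every greedy step is integral when $a$ and $v$ are. So program I has an integral optimum for all prices. Conversely, the proof of Lemma 2.3 shows that a violation of (1.4) is already visible with capacities in $\{1,2\}$ and volumes $1$ and $2$.

Theorem 1.3 assumes incomparable columns. Without this assumption, side constraints can cross the decomposition. Take $c=0$ and the columns

$$\{1\},\quad\{2\},\quad\{1,3\},\quad\{2,3\},\quad\{4\},$$

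and require of the load that

$$x_3\le1,\qquad x_4\le1,\qquad x_1+x_4\le2.\tag{4.1}$$

The free scheme is a parallel composition on $\{1,2,3\}$ and $\{4\}$. The loads $(2,0,0,0)$ and $(0,2,0,1)$ are feasible, but $(2,0,0,1)$ is not. So the two parts are coupled by more than their volumes.

Nevertheless the augmentation property holds. The possible loads are the nonnegative solutions of (4.1) with $x_3\le x_1+x_2$. Given loads $x,x'$ of volumes $v<w$, we need a column on which $x'>x$ that can be added to $x$ and subtracted from $x'$.

The last two inequalities of (4.1) define a polymatroid on $\{1,2,4\}$. Let $i$ be an index supplied by its defining property. If $i=4$, use $\{4\}$. Otherwise use $\{i,3\}$ if $x_3'>x_3$, and use $\{i\}$ if $x_3'<x_1'+x_2'$. In the remaining case,

$$x_1'+x_2'=x_3'\le x_3\le x_1+x_2.$$

Then $x_4'>x_4$ and $v<w\le2$, so $\{4\}$ works. The scheme therefore satisfies (G3). We have not classified schemes that have both comparable columns and side constraints.

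There are two further limits. The necessity proofs use prices of both signs, so they do not characterize a single s.c.p.g. triple $(A,a,c)$, nor the schemes that are greedy for nonnegative prices only. Also, our compositions add the profits of their components, whereas [1] admits other monotone, separately convex functions with the Monge property. It would be interesting to have a decomposition theorem in that generality.
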